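\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pf}{\vskip 5pt\noindent{\bf\em Proof.}\ }

\begin{document}

\begin{frontmatter}

\title{Infinitesimal phase response functions are misleading for open sets of one-dimensional neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"orgers showed that the infinitesimal phase response function can wrongly predict that two identical pulse-coupled oscillators synchronize. In his neuronal example, the theta neuron, synchrony is actually neutral. His examples of actual repulsion were artificial. We consider periodically firing neurons $dv/dt=f(v)$ that fire at $+\infty$, restart at $-\infty$, and interact through jumps in $v$. Suppose that $f$ is a polynomial, or that $2\arctan v$ obeys a smooth equation on the circle. We prove that for weak pulses of either sign, the infinitesimal phase response function predicts locally attracting synchrony for {\em every} such neuron. Yet for an open set of them, synchrony is repelling at all excitatory strengths. For the mirror image of that set it is repelling at all inhibitory strengths. The two sets together are dense, both among circle models and among polynomials of each even degree $\geq 4$. We determine exactly how many Taylor terms in the pulse strength are needed to repair the prediction, and give neurons for which the error is global over a range of strengths. For general smooth phase response functions, we characterize when a given number of terms decides stability, and construct an example in which all truncations predict exponential synchronization from every initial state but one, while no unsynchronized state ever synchronizes.
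\end{abstract}

\end{frontmatter}

\section{Pulse-coupled pairs, truncated phase response functions, and neurons}

This paper strengthens the results of B\"orgers \cite{borgers} on what can go wrong when a phase response function is linearized in the pulse strength. We begin with the setting and with what is known.

\subsection{Phase response functions and the strobe map}

An oscillator has a phase $\varphi\in[0,1]$ that grows at a constant rate. At phase $1$ it fires and restarts at $0$. A pulse of strength $\epsilon$ moves its phase from $\varphi$ to
$$
P(\varphi)=\varphi+g(\varphi,\epsilon).
$$
As in \cite{borgers}, a {\em phase response function} is a function $g\in C^1([0,1]\times[0,\infty))$ such that
$$
g(\varphi,0)=g(0,\epsilon)=g(1,\epsilon)=0,
\qquad
0<P(\varphi)<1 \ \mbox{ for } 0<\varphi<1 .
$$
We usually suppress the dependence of maps on $\epsilon$. A strength $\epsilon$ is {\em admissible} if $P'>0$ on $[0,1]$. All sufficiently small strengths are admissible.

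Take two identical oscillators, each of which sends a pulse to the other when it fires. Record the phase of the receiver just after each pulse. Successive records are related by the map $H(\varphi)=P(1-\varphi)$, and a complete exchange of pulses is described by the {\em strobe map}
\begin{equation}
\label{eq:F}
F=H\circ H,\qquad F(\varphi)=P(1-P(1-\varphi)).
\end{equation}
This reduction goes back to Peskin \cite{peskin}; see also \cite{ms}. The fixed points $0$ and $1$ of $F$ represent synchrony. They have the same multiplier \cite{borgers,goel},
\begin{equation}
\label{eq:lambda}
\lambda(\epsilon)=F'(0)=F'(1)=P'(0)P'(1).
\end{equation}

\subsection{The infinitesimal phase response function and higher truncations}

When the derivatives exist, we write
$$
g_k(\varphi,\epsilon)=\sum_{j=1}^k \frac{\partial^j g}{\partial\epsilon^j}(\varphi,0)\,\frac{\epsilon^j}{j!},\qquad k\geq 1 .
$$
The {\em infinitesimal phase response function} is $\tilde g=g_1=\epsilon Z(\varphi)$. Replacing $g$ by $g_k$ gives $P_k$, $H_k$, $F_k$ and $\lambda_k$, and we write $\tilde F=F_1$. In statements about $g_k$, admissibility refers to $P_k$.

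B\"orgers \cite{borgers}, extending a calculation in \cite{borgers_book}, proved three things. First, for theta neurons coupled by charge injection, $\tilde g$ predicts attracting synchrony although $F$ is the identity. Second, there are functions $g$ with $\lambda>1$ for small $\epsilon$ for which $\tilde g$ predicts attraction, even with $\lambda_1<1$. These are built with terms quadratic in $\epsilon$ that are chosen for the purpose and not derived from a neuron. Third, if $g\in C^2$ and $Z'(0)+Z'(1)\neq0$, the prediction is correct for small $\epsilon$.

This leaves open whether a neuron can reverse the prediction, whether the failure survives perturbation of the neuron, whether it can be global, and whether more Taylor terms remove it. We answer these four questions.

There are related cautions in the literature. Katriel \cite{katriel} observed, for class I neurons with smooth symmetric pulses, that linearization in the strength turns unstable synchrony into synchrony with neutral Floquet multipliers. Lin et al.\ \cite{lin} described failures caused by excursions from the limit cycle, which cannot occur here. L\"ucken and Yanchuk \cite{ly} studied the linearized model with $Z'(0)=Z'(1)=0$. For a pair, their criterion decides stability in that model when $Z''(0)\neq Z''(1)$.

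\subsection{One-dimensional neurons}

\begin{definition}
A {\em neuron} is a positive function $f\in C^\infty(\mathbb R)$ such that $T=\int_{-\infty}^\infty dv/f(v)<\infty$, $vf'(v)>0$ for large $|v|$, and $f'/f$ has finite limits at $\pm\infty$.
\end{definition}

The voltage obeys $dv/dt=f(v)$ and travels from $-\infty$ to $+\infty$ in time $T$. The neuron then fires and restarts at $-\infty$. A pulse is a charge injection $v\mapsto v+\epsilon$. For neurons we allow both signs: $\epsilon>0$ is excitatory and $\epsilon<0$ is inhibitory. With $f(v)=v^2+I$ and $v=\tan(\theta/2)$ we obtain the theta neuron \cite{ek}, with the pulses used in \cite{borgers} up to a rescaling of $\epsilon$.

The phase at voltage $v$ is
$$
\Phi(v)=\frac1T\int_{-\infty}^v\frac{dw}{f(w)} .
$$
With $V=\Phi^{-1}$, we have the standard formulas \cite{mss,aw}
\begin{equation}
\label{eq:neuron}
P(\varphi)=\Phi(V(\varphi)+\epsilon),\qquad
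Z=\frac{1}{Tf\circ V},\qquad
Z'=-\frac{f'}{f}\circ V .
\end{equation}
Our assumptions imply that $f\to\infty$ at $\pm\infty$, so $Z\in C^1[0,1]$ and $Z(0)=Z(1)=0$. The map $P$ is the time-$\epsilon$ map of the vector field $Z$. Therefore $g(\varphi,\epsilon)$ and $g(\varphi,-\epsilon)$ are phase response functions, and every strength is admissible for them. For $\tilde g$, all strengths with $|\epsilon|\sup|f'/f|<1$ are admissible. Translating $v$ does not change $g$.

Passing from $g$ to $\tilde g$ thus replaces a flow by one step of Euler's method. The difference between these two readings of a pulse is discussed in \cite{klf}.

\section{Criteria for attracting and repelling synchrony}

\subsection{Local, strong, and global attraction}

Let $\epsilon$ be admissible. Then $H$ is decreasing and has a unique fixed point $\varphi_*\in(0,1)$. It represents {\em antisynchrony}, in which the oscillators fire alternately at equal intervals.

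\begin{definition}
Synchrony is {\em $g$-attracting} if $0$ and $1$ are locally attracting fixed points of $F$, and {\em $g$-repelling} if they are locally attracting for $F^{-1}$. We add the word {\em strongly} if $\lambda<1$ or $\lambda>1$, respectively. Synchrony is {\em globally $g$-attracting} if every orbit of $F$ other than $\varphi_*$ tends to $0$ or $1$. It is {\em globally $g$-repelling} if every orbit in $(0,1)$ tends to $\varphi_*$. The same terms apply to $\tilde g$ and $g_k$.
\end{definition}

The local terms follow \cite{borgers}.

\begin{lemma}
\label{lem:sign}
Synchrony is attracting if and only if $F(\varphi)<\varphi$ for all small $\varphi>0$. It is globally attracting if this inequality holds on $(0,\varphi_*)$. The same statements hold for repulsion, with the inequality reversed.
\end{lemma}

\pf Since $F$ is increasing, every orbit converges monotonically to a fixed point. The map $H$ commutes with $F$ and exchanges $[0,\varphi_*]$ with $[\varphi_*,1]$, so it suffices to consider the first interval. \qed

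\subsection{Pulses that act as flows}

It is classical that the asymmetry of $Z$ governs phase locking in the limit of weak coupling \cite{hmm,ermentrout}. A related condition for weak pulses with absorption appears in \cite{aw}. For a flow, the asymmetry decides stability at every strength.

\begin{lemma}
\label{lem:flow}
Let $Z\in C^1[0,1]$ be positive on $(0,1)$ and zero at both ends. Let $P$ be its time-$t$ map, $t\neq0$, and set $D(\varphi)=Z(\varphi)-Z(1-\varphi)$.

(a) The multiplier is $\lambda=\exp\big(t(Z'(0)+Z'(1))\big)$.

(b) If $tD(\varphi)>0$ for all small $\varphi>0$, synchrony is repelling. If this holds on $(0,1/2)$, it is globally repelling. The same statements hold for attraction, with the inequality reversed. If $D\equiv0$, then $F$ is the identity.

(c) Synchrony is attracting for $t$ if and only if it is repelling for $-t$.
\end{lemma}

\pf Part (a) follows from $P'(0)=e^{tZ'(0)}$ and $P'(1)=e^{tZ'(1)}$.

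For (b), let $V$ be an antiderivative of $1/Z$, so that $V\circ P=V+t$. Put $S(\varphi)=V(\varphi)+V(1-\varphi)$. Then $S$ is symmetric about $1/2$, and $S'$ has the sign of $-D$. With $\psi=H(\varphi)$ we have $V(\psi)=V(1-\varphi)+t$ and $V(F(\varphi))=V(1-\psi)+t$. Eliminating $t$ gives
\begin{equation}
\label{eq:S}
V(F(\varphi))-V(\varphi)=S(\psi)-S(\varphi)=S(1-\psi)-S(\varphi).
\end{equation}
If $D\equiv 0$, the right side vanishes. In general, $\varphi+\psi-1=P(1-\varphi)-(1-\varphi)$ has the sign of $t$. When $\varphi$ is small, so is $1-\psi$. If $D$ has a constant sign near $0$, the mean value theorem shows that (\ref{eq:S}) has the sign of $tD$. This proves the local statements.

If $D>0$ on $(0,1/2)$, then $S$ is a strictly increasing function of $(\varphi-1/2)^2$. If $D<0$ there, it is a strictly decreasing one. For $\varphi<\varphi_*$ we have $\psi>\varphi$, so
$$
(\psi-1/2)^2-(\varphi-1/2)^2=(\psi-\varphi)(\varphi+\psi-1)
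$$
has the sign of $t$. Again (\ref{eq:S}) has the sign of $tD$, and Lemma \ref{lem:sign} applies.

For (c), put $J(\varphi)=1-\varphi$. The strobe map for $t$ is $F=PJPJ$, and the one for $-t$ is $P^{-1}JP^{-1}J=JF^{-1}J$. \qed

\subsection{The midline of a neuron}

Let $f$ be a neuron. For large $\eta$, the equation $f(v)=\eta$ has exactly two solutions $v_-(\eta)<v_+(\eta)$. We call $f$ {\em unimodal} if $f'$ has a single zero $v_*$. In that case $v_\pm$ are defined for all $\eta\geq f(v_*)$, and both equal $v_*$ at $\eta=f(v_*)$.

\begin{definition}
The {\em midline} $m$ and the {\em skew} $E$ of $f$ are
\begin{equation}
\label{eq:E}
m(\eta)=\frac{v_-(\eta)+v_+(\eta)}2,\qquad
E(\eta)=2\int_1^\infty\frac{m(s\eta)-m(\eta)}{s^2}\,ds .
\end{equation}
\end{definition}

The integral converges, as the next proof shows. The following lemma locates the error made by linearization: the exact model compares $E$ with $0$, while the infinitesimal model compares $E$ with $\epsilon$.

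\begin{lemma}
\label{lem:skew}
Let $f$ be a neuron and $\epsilon\neq0$.

(a) Synchrony is $g$-attracting if $\epsilon E(\eta)<0$ for all large $\eta$, and $g$-repelling if $\epsilon E(\eta)>0$ for all large $\eta$.

(b) For admissible $\epsilon$, synchrony is $\tilde g$-attracting if and only if $\epsilon E(\eta)<\epsilon^2$ for all large $\eta$. It is $\tilde g$-repelling if and only if $\epsilon E(\eta)>\epsilon^2$ for all large $\eta$.

(c) If $f$ is unimodal and one of these four inequalities holds for all $\eta\geq f(v_*)$, the corresponding conclusion is global.
\end{lemma}

\pf Writing $1/f(v)=\int_{f(v)}^\infty y^{-2}dy$ and using Tonelli's theorem, we get
$$
T\big(1-\Phi(v_+(\eta))\big)=\int_\eta^\infty\frac{v_+(y)-v_+(\eta)}{y^2}\,dy,
$$
$$
T\,\Phi(v_-(\eta))=\int_\eta^\infty\frac{v_-(\eta)-v_-(y)}{y^2}\,dy .
$$
So the integral in (\ref{eq:E}) converges absolutely, $E$ is continuous, and
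\begin{equation}
\label{eq:E2}
1-\Phi(v_+(\eta))-\Phi(v_-(\eta))=\frac{E(\eta)}{T\eta}.
\end{equation}

Let $\varphi>0$ be small, or arbitrary in $(0,1)$ if $f$ is unimodal. Put $x=1-\varphi$ and $\eta=f(V(x))$. Then $x$ is one of the two numbers $\Phi(v_\pm(\eta))$. Call the other one $x^*$. By (\ref{eq:neuron}), $Z(x^*)=Z(x)=1/(T\eta)$. For $t\in\{0,\epsilon\}$ put $y_t=\varphi-tZ(x)$. Equation (\ref{eq:E2}) says
\begin{equation}
\label{eq:y}
y_t-x^*=(E(\eta)-t)\,Z(x).
\end{equation}
Also, by the definitions of $D$ and $\tilde F$,
\begin{equation}
\label{eq:DF}
D(\varphi)=Z(y_0)-Z(x^*),\qquad
\tilde F(\varphi)-\varphi=\epsilon\big(Z(y_\epsilon)-Z(x^*)\big).
\end{equation}
As $\varphi\to0$, both $y_t$ and $x^*$ tend to $0$, and $Z$ is strictly increasing near $0$. So for small $\varphi$,
\begin{equation}
\label{eq:signs}
\operatorname{sgn}D(\varphi)=\operatorname{sgn}E(\eta),\qquad
\operatorname{sgn}\big(\tilde F(\varphi)-\varphi\big)=\operatorname{sgn}\big(\epsilon E(\eta)-\epsilon^2\big).
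\end{equation}
Lemmas \ref{lem:sign} and \ref{lem:flow} now give (a) and (b). For later use, note that $0<y_\epsilon<2\varphi$ when $|\epsilon|\sup|Z'|<1$. For these $\epsilon$, (\ref{eq:signs}) therefore holds on an interval of $\varphi$ that does not depend on $\epsilon$.

If $f$ is unimodal, then $Z$ increases strictly to its maximum and then decreases strictly. Consequently $Z(y)-Z(x^*)$ has the sign of $y-x^*$ for every $y\in(0,x)$, on whichever side of the maximum $x$ lies. We have $y_0<x$ when $\varphi<1/2$, and $y_\epsilon=1-H_1(\varphi)<x$ when $\varphi$ is below the fixed point of $H_1$. The two identities in (\ref{eq:signs}) hold on these respective intervals, which gives (c). \qed

\subsection{Neurons of degree $d$}

For real $d>1$, let $\mathcal N_d$ be the set of functions
$$
f(v)=(1+v^2)^{d/2}\,h(2\arctan v),
$$
where $h$ is positive, $C^\infty$, and $2\pi$-periodic. We give $\mathcal N_d$ the $C^3$ topology on $h$. Equivalently, $f$ is positive and smooth, and for large $|v|$,
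\begin{equation}
\label{eq:u}
f(v)=K|v|^d\,u(1/v),
\end{equation}
where $K>0$, $u$ is smooth near $0$, and $u(0)=1$. Such an $f$ is a neuron, since $f'/f=d/v+O(v^{-2})$.

For $d=2$, the angle $\theta=2\arctan v$ obeys $d\theta/dt=2h(\theta)$. So $\mathcal N_2$ consists of {\em all} smooth positive vector fields on the circle. A charge injection is a smooth map of the circle, so in this case $g\in C^\infty$. For even $d$, $\mathcal N_d$ contains all positive polynomials of degree $d$.

Replacing $f(v)$ by $f(v+s)$ replaces $u(x)$ by
\begin{equation}
\label{eq:shift}
(1+sx)^d\,u\Big(\frac{x}{1+sx}\Big).
\end{equation}
Exactly one translation, $s=-u'(0)/d$, removes the linear term. After this {\em centering}, we write the Taylor series of $u$ as
$$
1+c_2x^2+c_3x^3+\cdots .
$$

\begin{definition}
The {\em order of asymmetry} of $f\in\mathcal N_d$ is the least odd $q$ with $c_q\neq0$. If there is none, $q=\infty$.
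\end{definition}

Because of the centering, $q\geq3$ always.

\section{Results}

\begin{theorem}
\label{thm:1}
Let $f$ be a neuron whose midline has a finite limit $m_\infty$.

(a) Synchrony is $\tilde g$-attracting for every admissible $\epsilon\neq0$.

(b) For each $\epsilon\neq0$, synchrony fails to be $g$-attracting for at least one of the strengths $\pm\epsilon$. If $m$ is eventually strictly increasing, synchrony is $g$-repelling for all $\epsilon>0$ and $g$-attracting for all $\epsilon<0$. If $m$ is eventually strictly decreasing, the reverse holds.

(c) Suppose that $f$ is unimodal and $m$ is strictly increasing on $[f(v_*),\infty)$. Then synchrony is globally $g$-repelling for all $\epsilon>0$, but globally $\tilde g$-attracting for all admissible $\epsilon\geq2(m_\infty-v_*)$.
\end{theorem}

Section 4 applies part (c) to arbitrarily small perturbations of the theta neuron and to quartic neurons. Theorem \ref{thm:2} shows that the local reversal is typical in $\mathcal N_d$, and says how far the Taylor expansion must be carried to avoid it.

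\begin{theorem}
\label{thm:2}
Let $d>1$ and $f\in\mathcal N_d$, with order of asymmetry $q$.

(a) The midline has a finite limit, so synchrony is $\tilde g$-attracting for every admissible $\epsilon\neq 0$. If $q<\infty$, synchrony is $g$-repelling whenever $\epsilon c_q>0$ and $g$-attracting whenever $\epsilon c_q<0$.

(b) The sets $\{c_3>0\}$ and $\{c_3<0\}$ are open in $\mathcal N_d$, their union is dense, and they are exchanged by $f(v)\mapsto f(-v)$. The same holds within the positive polynomials of any even degree $d\geq4$.

(c) If $1\leq k\leq q-2$, then for every admissible $\epsilon\neq0$, synchrony is $g_k$-attracting when $k$ is odd and $g_k$-repelling when $k$ is even. If $k\geq q-1$, then $g_k$ predicts attraction or repulsion correctly for all sufficiently small $\epsilon\neq0$.

(d) If $q<\infty$ and $\epsilon\to0$ with $\epsilon c_q>0$, the basin of attraction of $0$ under $\tilde F$ has length asymptotic to a positive constant times $|\epsilon|^{(d-1)/(q-1)}$.
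\end{theorem}

Thus $q-1$ is the lowest order that is correct for both excitation and inhibition, and this order is never $1$. It equals $2$ generically. It equals $d-2$ for the positive polynomials $v^d+av+I$ with $a\neq0$ and even $d\geq4$. If $f$ is even, as it is for the theta neuron, then $q=\infty$ and $F$ is the identity by Lemma \ref{lem:flow}. Every truncation is then wrong. Theorem 1 of \cite{borgers} is the case $f=v^2+I$, $k=1$.

The next theorem concerns general phase response functions. It makes Theorem 2 of \cite{borgers} global and extends it to all orders.

\begin{theorem}
\label{thm:3}
(a) There is a $C^\infty$ phase response function $g$ for which synchrony is strongly and globally $g$-repelling for all $\epsilon>0$, yet strongly and globally $g_k$-attracting for all $k\geq1$ and all $\epsilon\in(0,1/2]$.

(b) For each integer $N\geq1$, there is a real-analytic $g$ with these properties for $1\leq k\leq N$.

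(c) There is a real-analytic $g$ for which synchrony is globally $g$-repelling for all $\epsilon>0$, yet for each $k\geq1$ it is strongly $g_k$-attracting for all sufficiently small $\epsilon>0$.
\end{theorem}

Finally, we characterize when a truncation alone decides stability. By (\ref{eq:lambda}), $g_k$ determines the Taylor polynomial of $\lambda$ of degree $k$.

\begin{theorem}
\label{thm:4}
Let $g$ be a $C^\infty$ phase response function and $k\geq1$. Let $\mathcal G$ be the set of $C^\infty$ phase response functions $G$ with $G_k=g_k$.

(a) Suppose that $\lambda(\epsilon)=1+c\epsilon^j+O(\epsilon^{j+1})$ with $c\neq0$ and $j\leq k$. For each $G\in\mathcal G\cup\{g_k\}$ and all sufficiently small $\epsilon>0$, synchrony is strongly $G$-attracting if $c<0$ and strongly $G$-repelling if $c>0$.

(b) Otherwise there are $G^-,G^+\in\mathcal G$ such that for all sufficiently small $\epsilon>0$, synchrony is strongly $G^-$-attracting and strongly $G^+$-repelling.
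\end{theorem}

For $k=1$, part (a) is Theorem 3 of \cite{borgers} for smooth functions, and part (b) shows that no weaker condition on $\tilde g$ would suffice. Part (a) also shows that the function in Theorem \ref{thm:3}(a) cannot be analytic. Indeed, an analytic multiplier with $\lambda(\epsilon)>1$ for $\epsilon>0$ has the form in (a) with $c>0$, for all large $k$.

\section{Proof of Theorem 1}

\subsection{The skew tends to zero}

Since $m$ has a finite limit,
$$
|E(\eta)|\leq2\sup_{y\geq\eta}|m(y)-m(\eta)|\to0\qquad\mbox{as }\eta\to\infty .
$$
So for fixed $\epsilon\neq0$ we have $\epsilon E(\eta)<\epsilon^2$ for all large $\eta$. Lemma \ref{lem:skew}(b) gives part (a).

The first assertion of (b) follows from Lemma \ref{lem:flow}(c). If $m$ is eventually strictly increasing, then $E$ is eventually positive by (\ref{eq:E}). If $m$ is eventually strictly decreasing, $E$ is eventually negative. Lemma \ref{lem:skew}(a) gives the rest of (b).

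Under the assumptions of (c), $m$ increases from $v_*$ to $m_\infty$. Hence
$$
0<E(\eta)<2(m_\infty-v_*)\qquad\mbox{for all }\eta\geq f(v_*),
$$
and Lemma \ref{lem:skew}(c) applies. This proves Theorem \ref{thm:1}.

\subsection{Example 1: A theta neuron with a small extra current}

For $0<a\leq1/4$, consider
$$
\frac{d\theta}{dt}=1-\cos\theta+(1+a\sin\theta)(1+\cos\theta),
$$
that is,
$$
f(v)=v^2+1+\frac{2av}{1+v^2}.
$$
The first two derivatives of $v/(1+v^2)=\operatorname{Re}\,(v+i)^{-1}$ are bounded in absolute value by $1$ and $2$. So $f''\geq2-4a>0$, and $f$ is unimodal. Also
$$
\Big|\frac{f'}{f}\Big|\leq\frac{2|v|+1/2}{v^2+3/4}\leq\frac2{\sqrt3}+\frac23<2,
$$
so every $|\epsilon|\leq1/2$ is admissible.

For $\eta>f(v_*)$ put $M=2m$, $\ell=(v_+-v_-)/2$, and
$$
r=1-v_-v_+=1+\ell^2-M^2/4 .
$$
Then $(1+v_-^2)(1+v_+^2)=r^2+M^2$, and $f(v_+)=f(v_-)$ becomes
\begin{equation}
\label{eq:ex1}
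M(r^2+M^2)+2ar=0 .
\end{equation}
Since $r^2+M^2\geq1$, we get $|M|\leq2a\leq1/2$, and hence $r>|M|$. So $M<0$. Moreover $M\to0$ as $\eta\to\infty$, because $r\to\infty$. Differentiating (\ref{eq:ex1}) with respect to $\eta$ and eliminating $a$ gives
$$
(r^2+3M^2)M'+\frac{M(r^2-M^2)}{r}\,r'=0 .
$$
At a zero of $M'$ we would have $r'=2\ell\ell'>0$, contradicting this equation. So $M$ is strictly monotone. Being negative with limit $0$, it is increasing, and $2(m_\infty-v_*)\leq2a$.

By Theorem \ref{thm:1}(c), every unsynchronized pair converges to antisynchrony, for every $\epsilon>0$. Yet $\tilde g$ predicts attracting synchrony for $0<\epsilon\leq1/2$, and for $2a\leq\epsilon\leq1/2$ it predicts synchronization from all initial phases but one.

\subsection{Example 2: Quartic neurons}

Let
$$
f(v)=v^4+bv^2+2av+I,\qquad a>0,\quad b\geq0,
$$
with $I$ large enough that $f>0$. For $b=0$ this is the voltage equation of Touboul's quartic model \cite{touboul}, taken here without adaptation and with reset at $-\infty$. The function $f$ is unimodal. With $\ell$ as above, $f(v_+)=f(v_-)$ reads
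$$
m\,(2m^2+2\ell^2+b)=-a .
$$
As $\ell$ increases from $0$ to $\infty$, $m$ increases strictly from $v_*\geq-(a/2)^{1/3}$ to $0$. So synchrony is globally $g$-repelling for all $\epsilon>0$. It is $\tilde g$-attracting for all admissible $\epsilon\neq0$, and globally so for admissible $\epsilon\geq(4a)^{1/3}$. Any given $\epsilon$ is admissible for large $I$, since $\sup|f'/f|\to0$ as $I\to\infty$.

\section{Proof of Theorem 2}

Except in Section 5.2, we assume that $f$ has been centered.

\subsection{The midline at infinity}

The function $\chi(x)=x\,u(x)^{-1/d}$ is a smooth diffeomorphism near $0$. By (\ref{eq:u}), for large $\eta$ the equation $f(v)=\eta$ is equivalent to $\chi(1/v)=\pm z$, where $z=(K/\eta)^{1/d}$. Define the smooth function
$$
\omega(z)=\frac{z}{\chi^{-1}(z)}=u\big(\chi^{-1}(z)\big)^{-1/d}.
$$
Then $v_\pm=\pm\omega(\pm z)/z$, so
$$
m=\frac{\omega(z)-\omega(-z)}{2z}
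$$
is smooth in $z$ at $z=0$. In particular, $m$ has a finite limit as $\eta\to\infty$.

Suppose $q<\infty$. The Taylor series of $\chi$, and hence that of $\chi^{-1}$, has only odd terms through degree $q$, and its linear coefficient is $1$. So the first odd term of $\omega$ is $-(c_q/d)z^q$, and
\begin{equation}
\label{eq:m}
m=-\frac{c_q}{d}\,z^{q-1}+O(z^{q+1}).
\end{equation}
This is the Taylor expansion of a smooth function and may be differentiated. Since $z$ decreases with $\eta$, the midline is eventually strictly increasing if $c_q>0$ and eventually strictly decreasing if $c_q<0$. Theorem \ref{thm:1} gives part (a).

\subsection{Openness and density}

Let $u_1,u_2,u_3$ be the Taylor coefficients of $u$ before centering. By (\ref{eq:shift}) with $s=-u_1/d$, the number $c_3$ equals $u_3$ plus a polynomial in $u_1$ and $u_2$. So $c_3$ depends continuously on $h\in C^3$, and on the coefficients of $f$ if $f$ is a polynomial.

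Add $t\sin^3\theta$ to $h(\theta)$ or, in the polynomial case, add $tv^{d-3}$ to $f$. For small $t$ this preserves positivity. It leaves $K$, $u_1$, $u_2$ unchanged and changes $u_3$ by a nonzero multiple of $t$. So $\{c_3\neq0\}$ is dense. The reflection $f(v)\mapsto f(-v)$ changes the sign of $c_3$. This proves part (b).

\subsection{Phases close to firing}

Put $p=d-1$, $R(w)=1-\Phi(w)$ and $L(w)=\Phi(-w)$. Both functions decrease to $0$. For large $w$, the substitution $v=\pm w/t$ gives
$$
R(w)=Cw^{-p}U(1/w),\qquad L(w)=Cw^{-p}U(-1/w),
$$
where
$$
C=\frac1{pTK},\qquad U(x)=p\int_0^1\frac{t^{p-1}}{u(tx)}\,dt .
$$
The function $U$ is smooth near $0$, and $U(x)=1+O(x^2)$. Therefore, for $X\in\{R,L\}$ and each $j\geq0$,
\begin{equation}
\label{eq:X}
X^{(j)}(w)=C(-1)^j(p)_j\,w^{-p-j}\big(1+O(w^{-2})\big),
\end{equation}
where $(p)_j=p(p+1)\cdots(p+j-1)$.

By (\ref{eq:neuron}),
\begin{equation}
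\label{eq:Pk}
P_k(\varphi)=\sum_{j=0}^k\frac{\epsilon^j}{j!}\,\Phi^{(j)}(V(\varphi)).
\end{equation}
For $j\geq1$, (\ref{eq:X}) shows that $\Phi^{(j)}\circ V$ and its derivative $(\Phi^{(j+1)}/\Phi')\circ V$ tend to $0$ at both ends of $[0,1]$. So $g_k$ is $C^1$ and vanishes at both ends, and all small $|\epsilon|$ are admissible.

We compare the two ends by means of $\sigma=L^{-1}\circ R$. Suppose $q<\infty$. The first odd term of $U$ is $-pc_qx^q/(p+q)$. The smooth local diffeomorphisms $\rho_\pm(x)=xU(\pm x)^{1/p}$ satisfy $\rho_\pm'(0)=1$ and $1/\sigma(1/x)=\rho_-^{-1}(\rho_+(x))$. Hence
$$
\frac1{\sigma(1/x)}=x-\frac{2c_q}{p+q}\,x^{q+1}+O(x^{q+2}).
$$
This too is the Taylor expansion of a smooth function, so
\begin{equation}
\label{eq:sigma}
\sigma(w)=w+O(w^{-2}),\qquad
\sigma'(w)=1-\gamma c_qw^{-q}+O(w^{-q-1}),
\end{equation}
with $\gamma=2(q-1)/(p+q)>0$. If $q=\infty$, the same argument shows that $\sigma(w)-w$ and $\sigma'(w)-1$ decay faster than every power of $1/w$.

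\subsection{The error in one truncated pulse}

Fix $k\geq1$ and $t\neq0$. For large $w$ and $X\in\{R,L\}$, define $\Delta=\Delta_X(w,t)$ by
\begin{equation}
\label{eq:defDelta}
\sum_{j=0}^k\frac{t^j}{j!}X^{(j)}(w)=X(w+t+\Delta).
\end{equation}
By Taylor's theorem and (\ref{eq:X}), the left side minus $X(w+t)$ equals
\begin{equation}
\label{eq:rem}
(-1)^kC\,\frac{(p)_{k+1}}{(k+1)!}\,t^{k+1}w^{-d-k}
\Big(1-\frac{d+k}{k+2}\,\frac tw+O(w^{-2})\Big).
\end{equation}
In particular $X(w+t+\Delta)\sim X(w)$, so $\Delta=o(w)$. By the mean value theorem, (\ref{eq:rem}) equals $X'(\xi)\Delta$ for some $\xi$ between $w+t$ and $w+t+\Delta$. This first gives $\Delta=O(w^{-k})$, and then
$$
X'(\xi)=-Cp\,w^{-d}\Big(1-d\,\frac tw+O(w^{-2})\Big).
$$
Dividing, we obtain
\begin{equation}
\label{eq:Delta}
\Delta_X(w,t)=\alpha_k(-t)^{k+1}w^{-k}\Big(1+\beta_k\frac tw+O(w^{-2})\Big),
\end{equation}
where
$$
\alpha_k=\frac{(d)_k}{(k+1)!}>0,\qquad \beta_k=d-\frac{d+k}{k+2}>0 .
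$$

\subsection{Asymmetry against truncation error}

Fix an admissible $\epsilon\neq0$, and let $\varphi=R(w)$ with $w\to\infty$. By (\ref{eq:Pk}) and (\ref{eq:defDelta}),
$$
1-P_k(1-\varphi)=R(w_1)=L(\sigma(w_1)),\qquad F_k(\varphi)=L(w_2),
$$
where
\begin{align*}
w_1&=w+\epsilon+\Delta_1, & \Delta_1&=\Delta_R(w,\epsilon),\\
w_2&=\sigma(w_1)-\epsilon+\Delta_2, & \Delta_2&=\Delta_L(\sigma(w_1),-\epsilon).
\end{align*}
Since $\varphi=L(\sigma(w))$ and $L$ decreases, $F_k(\varphi)-\varphi$ has the sign of $\sigma(w)-w_2$. Applying the mean value theorem and (\ref{eq:sigma}) to $\sigma(w_1)-\sigma(w)$, we find
\begin{equation}
\label{eq:diff}
\sigma(w)-w_2=\gamma c_q\epsilon\,w^{-q}+O(w^{-q-1})-(\Delta_1+\Delta_2).
\end{equation}
If $q=\infty$, the first two terms are replaced by one that decays faster than every power.

Because $\sigma(w_1)=w+\epsilon+O(1/w)$, equation (\ref{eq:Delta}) gives
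\begin{align*}
\Delta_1&=(-1)^{k+1}\alpha_k\epsilon^{k+1}w^{-k}\Big(1+\beta_k\frac\epsilon w+O(w^{-2})\Big),\\
\Delta_2&=\alpha_k\epsilon^{k+1}w^{-k}\Big(1-(k+\beta_k)\frac\epsilon w+O(w^{-2})\Big).
\end{align*}
The leading terms add when $k$ is odd and cancel when $k$ is even. Let $n$ be the least odd integer $\geq k$. Put $B_k=2\alpha_k$ for odd $k$ and $B_k=\alpha_k(k+2\beta_k)$ for even $k$. Then $B_k>0$, and (\ref{eq:diff}) becomes
\begin{equation}
\label{eq:main}
\sigma(w)-w_2=\frac{\gamma c_q\epsilon}{w^{q}}+(-1)^k\frac{B_k\epsilon^{n+1}}{w^{n}}+O\big(w^{-\min(q,n)-1}\big).
\end{equation}

If $k\leq q-2$, then $n<q$. Since $n+1$ is even, (\ref{eq:main}) has the sign $(-1)^k$ for large $w$. If $k>q$, then $n>q$, and the sign is that of $\epsilon c_q$. If $k\in\{q-1,q\}$, then $n=q$, and the sign is that of $\epsilon c_q$ provided $B_k|\epsilon|^q<\gamma|c_q|$. Lemma \ref{lem:sign} and part (a) now give part (c).

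\subsection{The size of the false basin}

Inserting (\ref{eq:m}) into (\ref{eq:E}) gives
$$
E(\eta)=\frac{2(q-1)}{d(d+q-1)}\,c_qz^{q-1}+O(z^{q+1}).
$$
In (\ref{eq:signs}), $\varphi$ and $\eta$ are related by $\varphi=R(v_+(\eta))\sim Cz^{d-1}$. So $E$ is a continuous function of $\varphi$ with
$$
E\sim\kappa c_q\,\varphi^{(q-1)/(d-1)}\qquad\mbox{as }\varphi\to0,
$$
for a constant $\kappa>0$. Recall that (\ref{eq:signs}) holds on a fixed interval of $\varphi$ for all small $|\epsilon|$. For small $\epsilon$ with $\epsilon c_q>0$, the least positive fixed point of $\tilde F$ is therefore the least $\varphi$ at which $E=\epsilon$. This point is asymptotic to $(\epsilon/(\kappa c_q))^{(d-1)/(q-1)}$, and it is the right end of the basin of $0$. This proves part (d) and completes the proof of Theorem \ref{thm:2}.

\section{Proof of Theorem 3}

\subsection{A family in which synchrony is strongly and globally repelling}

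For $0\leq\delta<1$, let
$$
Z_\delta(\varphi)=\varphi(1-\varphi)\big(1+\delta(1-2\varphi)\big).
$$
Its flow is analytic jointly in $\varphi$, time, and $\delta$. We choose functions $s(\epsilon)$ and $\delta(\epsilon)$ that vanish at $0$ and satisfy $s>0$ and $0<\delta<1$ for $\epsilon>0$. We let $P$ be the time-$s(\epsilon)$ map of $Z_{\delta(\epsilon)}$. We have
$$
Z_\delta(\varphi)-Z_\delta(1-\varphi)=2\delta\varphi(1-\varphi)(1-2\varphi),\qquad
Z_\delta'(0)+Z_\delta'(1)=2\delta .
$$
By Lemma \ref{lem:flow}, synchrony is strongly and globally $g$-repelling for all $\epsilon>0$.

For part (a), take $\delta=e^{-1/\epsilon}$, and let $s$ be smooth, increasing, and equal to $-\log(1-\epsilon)$ on $[0,1/2]$. For part (b), take
$$
\delta=\frac{\epsilon^N}{1+\epsilon^N},\qquad s=\sum_{j=1}^N\frac{\epsilon^j}{j}.
$$
The resulting phase response functions are $C^\infty$ and real-analytic, respectively.

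The time-$s$ maps of $Z_\delta$ and $Z_0$ differ by $O(\delta s)$, and the flow of $Z_0$ at time $-\log(1-\epsilon)$ is
$$
\varphi\mapsto\frac{\varphi}{1-\epsilon(1-\varphi)} .
$$
Consequently
\begin{equation}
\label{eq:geom}
P_k(\varphi)=\varphi\sum_{j=0}^k\epsilon^j(1-\varphi)^j
\end{equation}
for all $k$ in case (a), and for $k\leq N$ in case (b).

\subsection{The truncations predict global synchronization}

Let $0<\epsilon\leq1/2$. This strength is admissible for (\ref{eq:geom}), since
$$
P_k'(\varphi)\geq1-\varphi\sum_{j\geq1}j\epsilon^j(1-\varphi)^{j-1}
=1-\frac{\epsilon\varphi}{(1-\epsilon+\epsilon\varphi)^2}
\geq1-\frac1{4(1-\epsilon)}>0 .
$$
The multiplier is
$$
\lambda_k=(1+\epsilon+\cdots+\epsilon^k)(1-\epsilon)=1-\epsilon^{k+1}<1 .
$$
So synchrony is strongly $g_k$-attracting.

Now let $\varphi\in(0,1)$ be a fixed point of $F_k$, and put $\psi=H_k(\varphi)$. Then
\begin{equation}
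\label{eq:pair}
P_k(1-\varphi)=\psi,\qquad P_k(1-\psi)=\varphi .
\end{equation}
Multiplying the first equation by $1-\epsilon\varphi$ gives
$$
1-\varphi-\psi+\epsilon\varphi\psi=\epsilon^{k+1}(1-\varphi)\varphi^{k+1}.
$$
The second gives the same identity with $\varphi$ and $\psi$ exchanged. Hence
\begin{equation}
\label{eq:one}
(1-\varphi)\varphi^{k+1}=(1-\psi)\psi^{k+1}.
\end{equation}
By (\ref{eq:pair}), $g_k(1-\varphi,\epsilon)$ and $g_k(1-\psi,\epsilon)$ both equal $\varphi+\psi-1$, so
\begin{equation}
\label{eq:two}
(1-\varphi)\sum_{j=1}^k\epsilon^j\varphi^j=(1-\psi)\sum_{j=1}^k\epsilon^j\psi^j .
\end{equation}
Dividing (\ref{eq:two}) by (\ref{eq:one}), we see that the strictly decreasing function $x\mapsto\sum_{j=1}^k\epsilon^jx^{j-k-1}$ has the same value at $\varphi$ and $\psi$. So $\varphi=\psi$, and antisynchrony is the only interior fixed point of $F_k$. Since $\lambda_k<1$, we have $F_k(\varphi)<\varphi$ between $0$ and that point. Lemma \ref{lem:sign} gives parts (a) and (b).

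\subsection{An analytic example that is misjudged at every order}

Let $P$ be the time-$s$ map of
$$
Z(\varphi)=\varphi(1-\varphi)+\varphi^2(1-\varphi)^2(1-2\varphi),
\qquad\mbox{with } s=e^\epsilon-1 .
$$
Then $g$ is real-analytic, $Z>0$ on $(0,1)$, and $Z(\varphi)>Z(1-\varphi)$ on $(0,1/2)$. By Lemma \ref{lem:flow}, synchrony is globally $g$-repelling for all $\epsilon>0$.

Write $P'(0)=e^{s}=\sum\mu_j\epsilon^j$ and $P'(1)=e^{-s}=\sum\nu_j\epsilon^j$. The numbers $P_k'(0)$ and $P_k'(1)$ are the partial sums of degree $k$. The product of the full series is $1$, so
$$
\lambda_k=1-(\mu_{k+1}+\nu_{k+1})\,\epsilon^{k+1}+O(\epsilon^{k+2}).
$$
Here $\mu_{k+1}+\nu_{k+1}$ is the coefficient of $\epsilon^{k+1}$ in $2\cosh s=2+s^2+s^4/12+\cdots$. Every power of $s$ has nonnegative coefficients, and $s^2$ has positive coefficients in all degrees $\geq2$. So $\lambda_k<1$ for sufficiently small $\epsilon>0$. This proves part (c).

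\section{Proof of Theorem 4}

Part (a) uses the argument given for $k=1$ in \cite{borgers}. If $G_k=g_k$, then by (\ref{eq:lambda}) the multiplier of $G$ is
$$
\lambda(\epsilon)+O(\epsilon^{k+1})=1+c\epsilon^j+O(\epsilon^{j+1}),
$$
and the assertion follows.

In part (b), there is a constant $c>0$ such that $|\log\lambda(\epsilon)|<c\epsilon^{k+1}$ for small $\epsilon>0$. Let $Q_t$ be the flow of the vector field $\varphi(1-\varphi)^2$, and define
$$
G^\pm(\varphi,\epsilon)=Q_{\pm c\epsilon^{k+1}}\big(\varphi+g(\varphi,\epsilon)\big)-\varphi .
$$
These are $C^\infty$ phase response functions that differ from $g$ by $O(\epsilon^{k+1})$, so they belong to $\mathcal G$. Since $Q_t'(0)=e^t$ and $Q_t'(1)=1$, their multipliers are $\lambda(\epsilon)\exp(\pm c\epsilon^{k+1})$. For small $\epsilon>0$, the multiplier of $G^+$ is greater than $1$ and that of $G^-$ is less than $1$. This proves Theorem \ref{thm:4}.

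\section{Summary and a comment on scope}

\subsection{Summary}

For a pair of one-dimensional neurons, linearization in the pulse strength replaces the test $\epsilon E<0$ by the test $\epsilon E<\epsilon^2$. Near synchrony, the skew $E$ is evaluated at voltages close to the spike. For polynomial neurons and smooth circle models it tends to zero there, so the linearized test is always passed, and its outcome says nothing about the neuron. For a generic model of either kind (of degree at least $4$ in the polynomial case), the outcome is the opposite of the truth for one of the two signs of the coupling.

The curve $Z$ itself contains the right answer for these neurons, and Lemma \ref{lem:flow} extracts it. The error arises when $\epsilon Z$ is used as the size of the jump. For general phase response functions there is no such remedy: by Theorem \ref{thm:3}, all Taylor truncations can agree with one another and be wrong.

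\subsection{Scope}

All results concern two identical oscillators with instantaneous pulses. The openness in Theorem \ref{thm:2} refers to perturbations of the intrinsic dynamics within $\mathcal N_d$, with the pulse remaining a charge injection. It is compatible with Theorem 3 of \cite{borgers} because every such model has $Z'(0)=Z'(1)=0$. For the same reason, the true repulsion in these models is never strong. The strongly repelling examples in Theorem \ref{thm:3} are mathematical constructions. Finally, for a fixed neuron with $q<\infty$, the false basin shrinks as $\epsilon\to0$, at the rate given in Theorem \ref{thm:2}(d). A positive lower bound on $\epsilon$ is therefore needed in the global statement of Theorem \ref{thm:1}(c), although Example 1 shows that this bound can be arbitrarily small.

\begin{thebibliography}{99}

\bibitem{borgers}
C.~B\"orgers, Infinitesimal phase response functions can be misleading, arXiv:2302.08392 (2023).

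\bibitem{peskin}
C.~S. Peskin, Mathematical Aspects of Heart Physiology, Courant Institute of Mathematical Sciences, New York, 1975.

\bibitem{ms}
R.~E. Mirollo, S.~H. Strogatz, Synchronization of pulse-coupled biological oscillators, SIAM J. Appl. Math. 50 (1990) 1645--1662.

\bibitem{goel}
P.~Goel, B.~Ermentrout, Synchrony, stability, and firing patterns in pulse-coupled oscillators, Physica D 163 (2002) 191--216.

\bibitem{borgers_book}
C.~B\"orgers, An Introduction to Modeling Neuronal Dynamics, Springer, 2017.

\bibitem{katriel}
G.~Katriel, Synchronization in model networks of class I neurons, arXiv:nlin/0309041 (2003).

\bibitem{lin}
K.~K. Lin, K.~C.~A. Wedgwood, S.~Coombes, L.-S. Young, Limitations of perturbative techniques in the analysis of rhythms and oscillations, J. Math. Biol. 66 (2013) 139--161.

\bibitem{ly}
L.~L\"ucken, S.~Yanchuk, Two-cluster bifurcations in systems of globally pulse-coupled oscillators, arXiv:1103.6154 (2011).

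\bibitem{ek}
G.~B. Ermentrout, N.~Kopell, Parabolic bursting in an excitable system coupled with a slow oscillation, SIAM J. Appl. Math. 46 (1986) 233--253.

\bibitem{mss}
A.~Mauroy, P.~Sacr\'e, R.~Sepulchre, Kick synchronization versus diffusive synchronization, arXiv:1209.4970 (2012).

\bibitem{aw}
D.~Aeyels, L.~Wylleman, Synchronizing pulse-coupled oscillators by constraining the phase response curve, arXiv:1409.3515 (2014).

\bibitem{klf}
V.~Klinshov, L.~L\"ucken, P.~Feketa, On the interpretation of Dirac $\delta$ pulses in differential equations for phase oscillators, arXiv:2012.01836 (2020).

\bibitem{hmm}
D.~Hansel, G.~Mato, C.~Meunier, Synchrony in excitatory neural networks, Neural Comput. 7 (1995) 307--337.

\bibitem{ermentrout}
B.~Ermentrout, Type I membranes, phase resetting curves, and synchrony, Neural Comput. 8 (1996) 979--1001.

\bibitem{touboul}
J.~Touboul, Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons, SIAM J. Appl. Math. 68 (2008) 1045--1079.

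\end{thebibliography}

\end{document}
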